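# Making local-unitary-invariant entanglement tests sound against correlated streams with dimension-independent overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-copy entanglement tests, including streamed partial-transpose moments, assume independent and identical copies. A source that is unentangled between the parties but correlated in time can defeat them, and the general de Finetti remedy needs exponentially many rounds in the number of qubits. Here we remove this assumption from the soundness of every local-unitary-invariant test on a fixed number of parties, for trusted measurements and a source that receives no feedback. Any $k$-copy test with acceptance gap $\varepsilon$ becomes a test on $\mathrm{poly}(k/\varepsilon)\log(2/\delta)$ rounds, independent of dimension. It accepts every fully separable stream with probability at most $\delta$, and accepts independent copies of the originally detected states with probability at least $1-\delta$. Rounds are processed in order of arrival, using the original quantum memory or one copy plus one qubit, whichever is larger. The proof shows that, to invariant measurements on randomly sampled rounds, a separable stream resembles a mixture of drifting independent sources in which some levels are fermionic. Both effects can fake entanglement, and two streaming checks control them.

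## 1 Introduction

Collective measurements can detect entanglement without knowledge of the basis in which a state was prepared. Permuting the subsystems of several copies gives access to purities and to the partial-transpose (PT) moments
$$p_j=\operatorname{Tr}\big[(\rho_{AB}^{T_B})^j\big],$$
which support a hierarchy of entanglement criteria [1–4]. Huang, Wang, Yuan and Zhang showed that all these moments can be estimated from a stream of $n$-qubit copies using $2n+1$ active qubits [5]. At fixed additive accuracy, the number of copies does not depend on $n$.

This guarantee assumes independent and identical copies. The unentangled sequence $|00\rangle,|00\rangle,|11\rangle$, repeated periodically, makes the third-order circuit report $p_2=1$ and $p_3=0$. These values violate the separability condition $p_3\ge p_2^2$. Van Enk identified this kind of loophole and proposed closing it with random permutations and a de Finetti theorem [6]. However, trace-norm de Finetti theorems need a number of rounds that grows polynomially with the dimension, and antisymmetric states make this unavoidable [7]. Reordering the copies also requires storing them. The remedy therefore gives up both advantages of streaming.

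Several methods lower the cost for restricted measurements. Martingale arguments treat linear witnesses under correlated noise [8,9]. De Finetti theorems for local measurements have logarithmic dimension dependence [10]. Fawzi, Kueng, Markham and Oufkir obtain such a dependence for non-adaptive single-copy learning algorithms, and a polynomial dependence for general algorithms [11]. A recent dimension-free theorem treats two-site marginals of bosonic states in Hilbert–Schmidt distance [12]. To our knowledge, no earlier reduction covers collective entanglement tests at a cost independent of dimension.

The obstacle is exchange statistics. A party with a large Hilbert space can antisymmetrize many rounds, which then behave under swaps like repeated copies of one fermionic level. Random sampling does not remove this effect. Such graded models are familiar from the characters of the infinite symmetric group [13,14], from graded Schur–Weyl duality [15] and from Neretin's super tensor products [16]. We prove that, at a polynomial rate independent of dimension, they account for everything a separable stream can show to an invariant test on randomly sampled rounds.

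We then add two checks to the given test. A third-moment check measures drift and cannot be fooled by fermionic signs. An interferometric check then measures the fermionic weight. Each stores one copy and one ancilla. For a fixed number of parties, the resulting test has polynomial overhead and an exponentially small false-positive probability against all fully separable streams.

## 2 Results

### 2.1 Correlated streams and invariant tests

There are $r$ parties with spaces $\mathbb C^{d_c}$, and one round occupies $n=\sum_c\lceil\log_2d_c\rceil$ qubits. An $N$-round *stream* is any state on $\bigotimes_c(\mathbb C^{d_c})^{\otimes N}$. It is *separable* if it is a mixture of states $\omega_1\otimes\cdots\otimes\omega_r$, where $\omega_c$ describes all $N$ rounds of party $c$. Each party may entangle its own rounds arbitrarily. The stream is fixed independently of the tester's random choices and outcomes.

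A $k$-copy test is an accepting operator $0\le M\le1$. Write
$$a(\rho)=\mathbb E_U\operatorname{Tr}\big[M(U\rho U^\dagger)^{\otimes k}\big],\qquad U=U_1\otimes\cdots\otimes U_r,$$
with independent Haar unitaries $U_c$. For a local-unitary-invariant test, such as any test built from subsystem permutations, $a(\rho)$ is its acceptance probability.

### 2.2 Soundness at dimension-independent cost

**Theorem 1 (Sound streaming tests).** *For each $r\ge2$ there is a constant $C_r$ with the following property. Suppose a $k$-copy test processes copies in arrival order, retains at most $Q$ qubits between arrivals, and accepts $\sigma^{\otimes k}$ with probability at most $s$ for every fully separable $\sigma$. Let $0<\varepsilon<1$ and $P=\lceil(2k/\varepsilon)^{C_r}\rceil$.*

*For every $N$ there is an $N$-round test that processes rounds in arrival order, retains at most $\max\{Q,n+1\}$ qubits, and*

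1. *accepts every separable stream with probability at most $e^{-\lfloor N/P\rfloor}$;*
2. *accepts $\rho^{\otimes N}$ with probability at least $1-e^{-\lfloor N/P\rfloor}$ whenever $a(\rho)\ge s+\varepsilon$.*

Passing the test certifies an extensive amount of entanglement. Let $E_R(\omega)$ be the minimum relative entropy from $\omega$ to a separable stream, in nats. If $\omega$ is accepted with probability $p$, data processing gives
$$E_R(\omega)\ge p\lfloor N/P\rfloor-\ln2 .$$
In particular, every $\rho$ with $a(\rho)\ge s+\varepsilon$ has regularized relative entropy of entanglement at least $1/P$, whatever its dimension. Table 1 compares Theorem 1 with earlier approaches.

**Table 1. Approaches to correlated sources.**

| Approach | Measurements covered | Dimension dependence of the overhead |
|---|---|---|
| Martingale analysis [8,9] | Single-copy estimates of linear observables | Through the estimator's range and variance |
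| Local de Finetti reduction [11] | Non-adaptive single-copy measurements | Logarithmic |
| Trace-norm de Finetti reduction [7,11] | All, after random reordering | Polynomial |
| Theorem 1 | Invariant collective entanglement tests, in arrival order | None |

### 2.3 What a separable stream can imitate

Consider a *block* of $E$ consecutive *epochs*, from which $K\ge E$ rounds are sampled. Each epoch has $K\ell$ rounds, so the block has $N_0=EK\ell$ rounds. Sample $j$ is assigned to an epoch $e(j)$. We draw uniformly a tuple $t=(t_1,\ldots,t_K)$ of distinct rounds with $t_j$ in epoch $e(j)$. A single epoch gives ordinary random sampling, whereas distinct epochs fix the arrival order.

By Schur–Weyl duality, invariant observables on the samples are represented by elements $H$ of the group algebra $\mathbb C[S_K^r]$. We write $\|H\|$ for the norm in the regular representation and $H_t$ for the action on rounds $t$. Set
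$$O_H=\mathbb E_t\,H_t .$$

A *graded model* $\mathcal M$ consists of a Hermitian unitary $\Gamma_c$ on each $\mathbb C^{d_c}$ and fully separable states $\rho_1,\ldots,\rho_E$ that commute with every $\Gamma_c$. Eigenvectors of $\Gamma_c$ with eigenvalue $+1$ are called even, and the others odd. The graded action of a permutation is its ordinary action multiplied by the sign of the reordering of the odd vectors. This is done separately for each party. Let $\langle H\rangle_{\mathcal M}$ be the expectation of the graded action of $H$ in $\bigotimes_j\rho_{e(j)}$, and put
$$v(H)=\sup_{\mathcal M}\langle H\rangle_{\mathcal M}.$$

**Theorem 2 (De Finetti theorem for separable streams).** *For each $r$ there is a constant $C'_r$ such that the following holds in all local dimensions, for $0<\varepsilon<1$ and $\ell\ge(2K/\varepsilon)^{C'_r}$.*

*(a) For every separable stream $\omega$ on one block there is a random graded model $\mathcal M$ such that, for all Hermitian $H$ with $\|H\|\le1$,*
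$$\big|\operatorname{Tr}(\omega O_H)-\mathbb E\langle H\rangle_{\mathcal M}\big|\le\varepsilon .$$

*(b) Fix such an $H$. Suppose each of $L$ blocks is measured separately, with an outcome $Y_b\in[-1,1]$ whose mean operator is $O_H$. For every separable stream on the $L$ blocks,*
$$\Pr\Big[\frac1L\sum_bY_b\ge v(H)+2\varepsilon\Big]\le\exp\big[-L(\varepsilon/2K)^{C'_r}\big].$$

In large dimensions, every graded model occurs.

**Proposition 1 (Converse).** *If $d_c\ge N_0$ for all $c$, then for every graded model there is a separable stream $\omega$ with $\operatorname{Tr}(\omega H_t)=\langle H\rangle_{\mathcal M}$ for all $H$ and all admissible $t$.*

### 2.4 Two streaming checks

A graded model differs from independent copies of an ordinary state in two ways: the $\rho_e$ may differ, and they may occupy odd levels. For a set $S$ of parties, write $\rho_{e,S}$ for the marginal and $\Gamma_S=\prod_{c\in S}\Gamma_c$.

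A swap test on $S$ returns $\operatorname{Tr}(\Gamma_S\rho_{e,S}\rho_{e',S})$. This form is indefinite, so it cannot certify that two epochs agree. A three-cycle carries no sign. Third moments therefore give the drift check
$$\operatorname{Tr}\big[(\rho_{1,S}+\rho_{e,S})(\rho_{1,S}-\rho_{e,S})^2\big]\ \ge\ \|\rho_{1,S}-\rho_{e,S}\|_\infty^3 .\tag{1}$$

When the epochs agree, a sequence of small partial swaps implements density-matrix exponentiation [17]. In a graded model its generator is $\Gamma_c\rho_c$. A Fourier series for the absolute value then yields $\operatorname{Tr}\rho_c^2$, while the swap test yields $\operatorname{Tr}(\Gamma_c\rho_c^2)$. Half their difference is the sum of the squared odd eigenvalues.

In each block, the tester randomly runs either the original test or a measurement belonging to one of these checks. The checks enter the score as penalties, with weights given in Methods.

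### 2.5 Consequences for partial-transpose moments

For one epoch, the PT permutation of Ref. [5] has the graded value
$$p_j=\operatorname{Tr}\big[\rho^{T_B}\,(\Gamma_A\Gamma_B\,\rho^{T_B})^{j-1}\big],\tag{2}$$
where the transpose is taken in an eigenbasis of $\Gamma_B$. Separability gives $\rho^{T_B}\ge0$, so $p_j$ is the $(j-1)$th moment of a probability measure on $[-1,1]$. The shifted moment matrices $[p_{a+b+1}]$ of Refs. [4,5] are therefore positive semidefinite in every such model. By Theorem 2(a), uniform sampling in random order already preserves these criteria in expectation, up to a dimension-independent error that vanishes with the block length.

Other criteria fail. For ordinary states, Hölder's inequality gives the negativity bound $\|\rho^{T_B}\|_1^2\ge p_2^3/p_4$ [18]. Give $B$ a pure even state. Give $A$ sixteen even eigenvalues $1/18$ and one odd eigenvalue $1/9$. Then
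$$p_j=16\cdot18^{-j}+(-1)^{j-1}9^{-j},\qquad p_2=\tfrac1{27},\qquad p_4=0 .$$
Proposition 1 realizes this model by a stream that is a product across $A:B$, using $\lceil\log_2N_0\rceil$ qubits per party and round. Disjoint groups of samples give independent outcomes. The reported negativity bound thus grows without limit as more data are taken, however sparsely the rounds are sampled.

Theorem 1 makes both kinds of criteria sound in arrival order. For example, suppose the moment matrix of size $q$ has an eigenvalue at most $-g$. Ref. [5] gives a constant-gap test with $\mathrm{poly}(q/g)$ copies. Theorem 1 converts it into a test with error $\delta$ against all separable streams. It uses $\mathrm{poly}(q/g)\log(2/\delta)$ rounds and the same $2n+1$ active qubits.

## 3 Discussion

For a fixed number of parties, trusting the independence of a source saves at most a polynomial number of rounds in invariant entanglement testing. It saves no quantum memory beyond one copy and one ancilla. The reason is that temporal entanglement within a party shows up only as shared randomness, drift and fermionic signs.

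The result has several limits. The exponent $C_r$ is large and unoptimized, so the construction is not yet a practical prescription. The measuring device is trusted. Completeness is proved for independent copies, and an entangled source that drifts may be rejected. Acceptance certifies entanglement of the whole stream; we do not prove that its partial transpose is negative. Whether a comparable reduction exists without averaging over local unitaries is left open.

## 4 Methods

### 4.1 Problem setting and resource definitions

A tester receives one round at a time and applies an arbitrary operation to that round and its memory. Classical memory and private randomness are free. Every emitted round counts towards $N$, including discarded rounds. Gate complexity is not counted.

An operator is *separable* if it lies in the closed convex cone generated by tensor products, over the parties, of positive operators. We write $(i\,j)_c$ for a transposition acting on party $c$, and $\operatorname{Re}X=(X+X^\dagger)/2$. "Polynomial" allows an exponent depending on $r$.

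### 4.2 The score of one block

Use $E\ge k$ epochs and three samples per epoch, so $K=3E$. Label the first sample of epoch $e$ by $e$.

*Original test.* Apply the same Haar-random local unitaries to samples $1,\ldots,k$ and run the given test. By Schur–Weyl duality, the averaged accepting operator is the image of some $\overline M\in\mathbb C[S_k^r]$ with $0\le\overline M\le1$. We take $\overline M=0$ on irreducible representations absent in the given dimensions.

*Drift check.* Let $C^S_{ee'e''}$ be the Hermitian part of a three-cycle acting on the parties in $S$, on distinct samples from the indicated epochs. It does not depend on the order of those samples. A Hadamard test with two controlled swaps against one stored copy measures it. Put
$$D=\sum_{e=2}^E\ \sum_{S\ne\varnothing}\big(C^S_{111}-C^S_{11e}-C^S_{1ee}+C^S_{eee}\big).$$

*Statistics check.* Draw an odd positive integer $w$ with probability $8/(\pi^2w^2)$, and put
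$$U_{c,w}=e^{i\theta(1\,E)_c}\cdots e^{i\theta(1\,2)_c},\qquad\theta=\frac{\pi w}{E-1},$$
$$F_c=\tfrac14-\tfrac14\,\mathbb E_w\operatorname{Re}U_{c,w}-\tfrac12(1\,2)_c .$$
Hadamard tests that retain sample 1 and an ancilla measure $F_c$, with an outcome in $[-1,1]$.

Choose
$$\eta=\frac\varepsilon8,\qquad\alpha=\frac{k^{2r+2}}\eta,\qquad E=1+\Big\lceil\Big(\frac{2r\alpha}\eta\Big)^2\Big\rceil,$$
$$\alpha'=\frac{(k^{r+1}+\alpha rE^2)^3}{\eta^2},\qquad W=1+\alpha r+2^{r+2}E\alpha',$$
and define
$$H=\frac1W\Big(\overline M-\alpha\sum_cF_c-\alpha'D\Big).\tag{3}$$
The tester selects one of the measurements above with probability equal to the absolute value of its coefficient in Eq. (3), and multiplies the outcome by the sign of that coefficient. With the remaining probability it records zero. The resulting score lies in $[-1,1]$ and has mean operator $O_H$, with $\|H\|\le1$. The tester accepts if the average score over the blocks is at least $(s+5\eta)/W$.

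### 4.3 Structure of the proofs

Supplementary Note 1 proves a continuity bound for graded models and Proposition 1. Supplementary Note 2 represents each party by a few even levels, a few odd levels and a remainder. Supplementary Note 3 bounds $O_H$ above by an operator accessible to local measurements, which proves Theorem 2. Supplementary Note 4 applies that theorem to Eq. (3). The embeddings and local measurements in Notes 2 and 3 are used only in the analysis.

# Supplementary Information

## Supplementary Note 1. Graded models and the converse

Call an operator *locally even* if it commutes with every $\Gamma_c$. A graded permutation differs from the ordinary one by a sign that depends only on parities. Conjugation by it therefore acts as ordinary relabelling on tensor products of locally even operators.

In the expectation of a permutation in such a product, only basis vectors whose parity is constant along each cycle contribute. A cycle of length $j$ on odd vectors has sign $(-1)^{j-1}$. This gives Eq. (2) and the values of swaps and three-cycles used in Section 2.4.

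Similarly, let $X$ be locally even on sample $K$, and choose $i_c<K$ for $c\in S$. Only equal parities are exchanged, so
$$\operatorname{Tr}_K\Big[\prod_{c\in S}(i_c\,K)_c\,(1\otimes X)\Big]=\Gamma_SX_S .\tag{S1}$$
Here the swaps are graded, and the right side acts on party $c$ of sample $i_c$, for $c\in S$.

**Lemma 1 (Continuity).** *Let $\tau_j,\tau_j'$ be locally even states on common finite-dimensional graded spaces, and let $H\in\mathbb C[S_K^r]$ have norm at most one. The graded expectations of $H$ in $\bigotimes_j\tau_j$ and $\bigotimes_j\tau'_j$ differ by at most*
$$K^{r+1}\max_{j,\ S\neq\varnothing}\|\tau_{j,S}-\tau'_{j,S}\|_\infty .$$

*Proof.* Replace one factor at a time, relabelling it as sample $K$. Decomposition into cosets gives
$$H=\sum_{\mathbf i\in[K]^r}\Big(\prod_c(i_c\,K)_c\Big)H_{\mathbf i},\qquad H_{\mathbf i}\in\mathbb C[S_{K-1}^r],$$
where $(K\,K)$ is the identity. The coefficient $H_{\mathbf i}$ is obtained from $\prod_c(i_c\,K)_cH$ by deleting all terms that move $K$. This deletion is a conditional expectation, so $\|H_{\mathbf i}\|\le1$.

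Apply Eq. (S1) with $X=\tau_K-\tau'_K$. The term with no swaps vanishes because $\operatorname{Tr}X=0$. Each other term is at most $\|X_S\|_\infty$ in absolute value. There are $K^r$ terms and $K$ replacements. ∎

*Proof of Proposition 1.* Start with $\bigotimes_e\rho_e^{\otimes K\ell}$. By relabelling, the graded expectation of $H_t$ in this state is $\langle H\rangle_{\mathcal M}$.

For $d_c\ge N_0$, every irreducible representation of $S_{N_0}$ occurs in the ordinary action on $(\mathbb C^{d_c})^{\otimes N_0}$. The graded representation thus embeds isometrically and equivariantly into the ordinary one, tensored with an auxiliary space on which $S_{N_0}$ acts trivially. Each party applies this isometry and discards its auxiliary space. These local channels preserve separability and reproduce all the expectations. ∎

## Supplementary Note 2. Even levels, odd levels and a remainder

We use two standard facts about the irreducible representations $[\lambda]$ of symmetric groups.

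* **Pieri's rules** [19]. Inducing $[\mu]$ together with a trivial representation gives the diagrams obtained from $\mu$ by adding a horizontal strip. A sign representation gives vertical strips.
* **Jucys–Murphy eigenvalues** [20]. For $i\notin J$, every eigenvalue of $\sum_{u\in J}(i\,u)$ in $[\lambda]$ is the column index minus the row index of a box of $\lambda$.

Fix one party and an integer $m\ge1$ with $m^2\le N_0$. Let
$$V=V_+\oplus V_-\oplus V_0,\qquad\dim V_\pm=m,\qquad\dim V_0=N_0,$$
where $V_-$ is odd and the other summands are even. Call $+,-,0$ *flags*, and let $P_a^i$ project round $i$ onto flag $a$.

Define $\mathcal W\subset V^{\otimes N_0}$ as follows. For each pattern of flags, restrict the tensor product of the $V_0$ factors to the isotypic components whose diagrams have at most $N_0/m$ rows and at most $N_0/m$ columns. Then sum over the patterns. This space is invariant under flag projections and graded permutations.

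**Lemma 2 (Embedding).** *Every irreducible representation of $S_{N_0}$ occurs in $\mathcal W$.*

*Proof.* Deleting the first row of a diagram and shifting the rest upwards removes a horizontal strip. Deleting the first column similarly removes a vertical strip. Delete $m$ rows from $\lambda$ and then $m$ columns, leaving a possibly empty diagram $\mu$. Its rows and columns have length at most $N_0/m$.

By Pieri's rules, $[\lambda]$ occurs in the representation induced from $[\mu]$, $m$ trivial representations and $m$ sign representations. To realize this representation in $\mathcal W$, occupy each basis vector of $V_+$ or $V_-$ as often as the corresponding strip prescribes. Place the remaining rounds in a copy of $[\mu]$ inside $V_0^{\otimes|\mu|}$, and take the span of all permutations. ∎

Call a pair of flags $(a,b)$ *bad* unless it is $(+,+)$ or $(-,-)$. The next estimate allows arbitrary coefficients, which will be supplied by the other parties.

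**Lemma 3 (Bad swaps).** *Let $(a,b)$ be bad, let $i\notin J$, and let $|\theta_u|\le1$. On $\mathcal W$,*
$$\Big\|\sum_{u\in J}\theta_uP_a^i\,(i\,u)\,P_b^i\Big\|\le4\Big(\frac{3N_0}{\sqrt m}+m^2\sqrt{N_0}\Big).$$

*Proof.* Split the real and imaginary parts of $\theta$ into positive and negative parts. Each is a convex combination of indicator functions. At the cost of a factor four, it suffices to bound $P_a^i\Sigma P_b^i$, where $\Sigma=\sum_{u\in J}(i\,u)$ and $J$ is arbitrary.

For a set $A$ of flags, put $P_A=\sum_{a\in A}P_a$. Then
$$P_A^i\Sigma P_A^i=\sum_{u\in J}P_A^iP_A^u\,(i\,u).$$
This operator preserves the set $I$ of rounds whose flags lie in $A$. When $i\in I$, it acts as a Jucys–Murphy sum for the symmetric group on $I$. Otherwise it vanishes.

For $A=\{0\}$, the definition of $\mathcal W$ gives $\|P_0^i\Sigma P_0^i\|\le N_0/m$.

For $A=\{0,+\}$, the diagrams that occur arise by adding $m$ horizontal strips to an allowed diagram. They have at most $N_0/m+m\le h$ rows, where $h=2N_0/m$. Hence $T=P_A^i(h+\Sigma)P_A^i$ is positive, and
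$$\|P_0^i\Sigma P_+^i\|^2=\|P_0^iTP_+^i\|^2\le\|P_0^iTP_0^i\|\,\|T\|\le\frac{3N_0}m\cdot3N_0 .$$
For $A=\{0,-\}$, the diagrams have at most $h$ columns. The same argument with $h-\Sigma$ bounds $P_0^i\Sigma P_-^i$.

For $(+,-)$ we use anticommutation, as in the fermionic de Finetti theorem [21]. Let $x,y$ range over bases of $V_+,V_-$. Let $e^u_{yx}$ be $|y\rangle\langle x|$ on round $u$, multiplied by the parities of all earlier rounds. Up to an overall sign,
$$P_+^i\Sigma P_-^i=\sum_{x,y}(e^i_{yx})^\dagger C_{yx},\qquad C_{yx}=\sum_{u\in J}e^u_{yx}.$$
These odd operators anticommute on different rounds. Thus $C_{yx}C_{yx}^\dagger+C_{yx}^\dagger C_{yx}\le|J|$, and the norm is at most $m^2\sqrt{N_0}$. Taking adjoints covers the remaining pairs. ∎

## Supplementary Note 3. Proof of Theorem 2

Set
$$\nu=K(9K)^r,\qquad\kappa=\Big(\frac\varepsilon{4\nu}\Big)^2,\qquad m=\Big\lceil\Big(\frac{24K^2}\kappa\Big)^2\Big\rceil,$$
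$$\gamma=\frac{(6m)^{2r}}{\sqrt\ell},\qquad R=1+\frac{2^r\nu}{\sqrt\kappa}.$$
Take $\ell$ large enough that $4Km^2/\sqrt\ell\le\kappa/2$ and $5K\gamma\le\varepsilon/2$. Then $m^2\le N_0$. Both $R$ and the required lower bound on $\ell$ are polynomial in $2K/\varepsilon$.

Along with part (a), we construct a Hermitian operator $G$ on one block such that
$$O_H\le G,\qquad R+G\text{ is separable},\qquad\operatorname{Tr}(\omega G)\le v(H)+\varepsilon\ \text{ for all separable }\omega .\tag{S2}$$

### Sampling cells and local embeddings

Partition each epoch uniformly at random into $K$ labelled cells of size $\ell$. Let $J_j$ be cell $j$ of epoch $e(j)$. Drawing the $t_j$ independently and uniformly from the disjoint sets $J_j$ gives the prescribed distribution of $t$. Fix the partition for now, and write $O$ for the corresponding average of $H_t$.

If $d_c\ge3m$, Lemma 2 gives an equivariant isometry from party $c$'s block into $\mathcal W$ tensored with an auxiliary space on which permutations act trivially. If $d_c<3m$, leave the party unchanged and give its whole space the flag $+$. Local isometries preserve separable states. Pulling operators back through them preserves the identity, operator order and separability. We may therefore work in the embedded spaces.

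### Removing the bad swaps

Let $\mathcal A$ be the finite-dimensional $C^*$-algebra generated abstractly by permutations and flag projections of the $K$ samples:
$$\mathcal A=\big(C(\{+,-,0\}^K)\rtimes S_K\big)^{\otimes r}.$$
It contains $H$, and each tuple $t$ defines a representation $X\mapsto X_t$.

For one party and sample $j$, let $\mathcal E_j$ be the conditional expectation that deletes terms whose permutation moves $j$. The map
$$X\longmapsto P_+^jXP_+^j+P_-^jXP_-^j+\mathcal E_j(P_0^jXP_0^j)$$
is unital and completely positive. Let $\Delta_j$ apply it to every party. Put $H'=\Delta_K\cdots\Delta_1H$ and $O'=\mathbb E_tH'_t$.

Use the coset decomposition from Lemma 1 and resolve the flags of sample $j$. Every contraction $X\in\mathcal A$ becomes
$$X=\sum_{\mathbf i,\mathbf a,\mathbf b}\Big(\bigotimes_cP^j_{b_c}\,(i_c\,j)\,P^j_{a_c}\Big)X_{\mathbf i,\mathbf a}.$$
There are at most $(9K)^r$ terms. Each $X_{\mathbf i,\mathbf a}$ involves only the other samples. It is a contraction, because it is obtained by a conditional expectation followed by evaluation of the flags at $j$. The map $\Delta_j$ deletes exactly the terms in which some party has $i_c\ne j$ and a bad pair $(a_c,b_c)$.

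Telescope $H-H'$ over $j$, and in the $j$th difference average over $t_j$ first. This expresses $O-O'$ as a sum of at most $\nu$ terms $\mathbb E[ZX]$, where the expectation is over the other sampled rounds, $\|X\|\le1$, and
$$Z=\frac1\ell\sum_{u\in J_j}\bigotimes_cA_c(u).$$
Each $A_c(u)$ is a contraction. For at least one party $c_0$,
$$A_{c_0}(u)=P_b^u\,(i\,u)\,P_a^u=P_a^i\,(i\,u)\,P_b^i,$$
with $(a,b)$ bad and $i\notin J_j$.

Evaluate $ZZ^\dagger$ in a state that is a product over the parties:
$$\langle ZZ^\dagger\rangle=\frac1{\ell^2}\sum_{u',u}\prod_c\langle A_c(u)A_c(u')^\dagger\rangle .$$
For fixed $u'$, the parties other than $c_0$ contribute a scalar $\theta_u$ of modulus at most one. Lemma 3 and $N_0\le K^2\ell$ give
$$\langle ZZ^\dagger\rangle\le\frac{12K^2}{\sqrt m}+\frac{4Km^2}{\sqrt\ell}\le\kappa .$$
By linearity, this holds in every separable state.

For $\|X\|\le1$ we have $\pm\operatorname{Re}(ZX)\le\frac12(\sqrt\kappa+ZZ^\dagger/\sqrt\kappa)$. Since $O-O'$ is Hermitian,
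$$\pm(O-O')\le G_1:=\frac{\nu\sqrt\kappa}2+\frac1{2\sqrt\kappa}\sum\mathbb E[ZZ^\dagger].\tag{S3}$$
For separable $\omega$, it follows that $\operatorname{Tr}(\omega G_1)\le\nu\sqrt\kappa=\varepsilon/4$.

Each $ZZ^\dagger$ is an average of Hermitian parts of product contractions. Each such part is a signed sum of at most $2^r$ products of Hermitian contractions $h_c$. The operators $1\pm\bigotimes_ch_c$ are nonnegative and diagonal in a product basis, so they are separable. Hence $2^r+ZZ^\dagger$ is separable, and so is $(R-1)+G_1$.

### Measuring the remaining levels

For one party, the map $\Delta_K\cdots\Delta_1$ restricts a permutation to the sectors in which every nontrivial cycle has constant flag $+$ or constant flag $-$. There it acts as the ordinary permutation, multiplied by the signs of the cycles with flag $-$. It acts as the identity on all other rounds.

Apply to every party and round the channel that measures the flag and replaces any state in $V_0$ by a fixed vector $|\bot\rangle$. The output dimension is some $u_c\le3m$. By the preceding description, $H'_t$ is the pullback of one ordinary $K$-round operator $\widetilde H$, placed on rounds $t$. This operator is the image of $H'$ in the graded representation of $\mathcal A$ with $V_0=\mathbb C|\bot\rangle$. Thus $\|\widetilde H\|\le1$.

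Now let every party measure every round with the uniform rank-one measurement. For outcomes $z_c$ in round $u$, the standard unbiased estimator [22] is
$$\widehat\sigma_u=\bigotimes_c\big((u_c+1)|z_c\rangle\langle z_c|-1\big),\qquad\|\widehat\sigma_u\|_2\le(6m)^r .$$
Let $\tau_u$ be the state of round $u$ conditioned on all earlier outcomes. The matrices $\widehat\sigma_u-\tau_u$ are martingale differences. Their orthogonality in $L^2$, together with $\|\cdot\|_1\le(3m)^{r/2}\|\cdot\|_2$, gives
$$\mathbb E\Big\|\frac1{|J|}\sum_{u\in J}(\widehat\sigma_u-\tau_u)\Big\|_1\le\gamma\tag{S4}$$
for every input state and every fixed set $J$ of at least $\ell$ rounds.

Let $\widehat\rho_j$ be the average estimator on $J_j$. Let $\widetilde\rho_j$ be a nearest density matrix in trace norm, chosen measurably. Consider two channels from a cell to one round:

* $\Phi$ outputs a uniformly random round of the cell. By unbiasedness, it equals the linear map that measures the cell and outputs $\widehat\rho_j$.
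* $\Psi$ measures the cell and prepares $\widetilde\rho_j$.

An average of the $\tau_u$ is a density matrix. Equation (S4) therefore gives $\mathbb E\|\widehat\rho_j-\widetilde\rho_j\|_1\le\gamma$ for every input. Given the outcomes, any reference system is in a product with the output. Hence $\|\Phi-\Psi\|_\diamond\le\gamma$.

We have $O'=(\Phi^{\otimes K})^\dagger(\widetilde H)$, with the pullback through the flag channels understood. Define $G_2=(\Psi^{\otimes K})^\dagger(\widetilde H)$. Then
$$\|O'-G_2\|\le K\gamma .\tag{S5}$$
The operator $G_2$ is the mean of the function $\operatorname{Tr}(\widetilde H\bigotimes_j\widetilde\rho_j)\in[-1,1]$ of local measurement outcomes. Hence $1+G_2$ is separable.

### Constructing the graded model

Let $\omega$ be separable, and now average over the partition as well. Local measurements preserve separability, so every $\tau_u$ is separable. Let $\overline\tau_e$ be their average over epoch $e$.

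The measurement of all rounds does not depend on the partition. Given its outcomes, $J_j$ is a uniform $\ell$-element subset of its epoch. The variance bound for sampling without replacement puts $\widehat\rho_j$ within expected trace norm $\gamma$ of the epoch average of the estimators. Together with Eq. (S4) and the choice of $\widetilde\rho_j$, this gives
$$\mathbb E\|\widetilde\rho_j-\overline\tau_{e(j)}\|_1\le2\,\mathbb E\|\widehat\rho_j-\overline\tau_{e(j)}\|_1\le4\gamma .\tag{S6}$$

Define $\rho_e^{(q)}$ from $\overline\tau_e$ by measuring the flags and replacing each $|\bot\rangle$ by the maximally mixed state on $q$ new even levels. These states are separable and locally even. As $q\to\infty$, every nontrivial cycle through the new levels contributes zero. The graded expectation of $H$ therefore tends to $\operatorname{Tr}(\widetilde H\bigotimes_j\overline\tau_{e(j)})$.

For $q\ge m$, the marginals of $\rho_e^{(q)}$ and $\rho_e^{(m)}$ differ only in sectors containing a flag $0$. In those sectors both are positive with norm at most $1/m$. By Lemma 1, the expectation at $q=m$ is within $K^{r+1}/m\le\varepsilon/4$ of the limit.

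Each embedded party now has dimension $3m\le d_c$. Thus the states $\rho_e^{(m)}$ form a graded model $\mathcal M$ in the original dimensions, and its distribution does not depend on $H$. Equations (S3), (S5) and (S6) give
$$\big|\operatorname{Tr}(\omega O_H)-\mathbb E\langle H\rangle_{\mathcal M}\big|\le\frac\varepsilon4+5K\gamma+\frac\varepsilon4\le\varepsilon .$$
This proves part (a). The same estimates show that the partition average $G$ of $G_1+G_2+K\gamma$ satisfies Eq. (S2).

### Many blocks

A joint measurement on one block can entangle the parties' remaining rounds. We therefore cannot simply condition on its outcome. Instead, we replace its moment-generating operator by a separable one and use the conditioning argument for separable operators [23,24].

Put $\lambda=\varepsilon/(2R)$, and let $T_b$ be the mean operator of $e^{\lambda Y_b}$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$0\le T_b\le1+\lambda^2+\lambda O_H\le\widehat T:=1+\lambda^2+\lambda G .$$
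By Eq. (S2), $\widehat T$ is separable. Its expectation in any separable state is at most $\exp[\lambda^2+\lambda(v(H)+\varepsilon)]$.

Taking the partial trace of a separable state against a separable operator on one block leaves a separable operator on the other blocks. Induction gives
$$\mathbb E\,e^{\lambda\sum_bY_b}\le\operatorname{Tr}\big(\omega\,\widehat T^{\otimes L}\big)\le\exp\big[L\lambda^2+L\lambda(v(H)+\varepsilon)\big].$$
By Markov's inequality, the probability in part (b) is at most
$$\exp[L(\lambda^2-\lambda\varepsilon)]\le\exp[-L\varepsilon^2/(4R)].$$
This proves part (b) for a sufficiently large $C'_r$. ∎

## Supplementary Note 4. Proof of Theorem 1

Fix a graded model for the design in Methods. Let $\Pi_c=(1-\Gamma_c)/2$, and define
$$x=\max_{e,\ S\neq\varnothing}\|\rho_{e,S}-\rho_{1,S}\|_\infty,\qquad f=\sum_c\operatorname{Tr}(\Pi_c\rho_{1,c}^2).$$
We bound the three parts of Eq. (3) in terms of $x$ and $f$.

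*Drift check.* Three-cycles carry no sign. Expanding the left side of Eq. (1) shows that it is the value of the corresponding summand of $D$. If $\xi$ is a unit eigenvector of $\rho_{1,S}-\rho_{e,S}$ with eigenvalue $\mu$, then $\langle\xi|\rho_{1,S}+\rho_{e,S}|\xi\rangle\ge|\mu|$. Evaluating the trace in this eigenbasis proves Eq. (1). Hence
$$\langle D\rangle\ge x^3 .\tag{S7}$$

*Statistics check.* First suppose that every epoch has the state $\rho=\rho_1$, and put $p=E-1$. Repeated use of Eq. (S1) gives
$$\langle U_{c,w}\rangle=\operatorname{Tr}\big[\rho_c(\cos\theta+i\sin\theta\,\Gamma_c\rho_c)^p\big].$$
For $|y|\le1$, the number $\cos\theta+iy\sin\theta$ is the characteristic function of a $\pm1$ variable with mean $y$. It differs from $e^{i\theta y}$ by at most $\theta^2/2$. Consequently,
$$\big|(\cos\theta+iy\sin\theta)^p-e^{i\pi wy}\big|\le\min\Big\{2,\frac{\pi^2w^2}{2p}\Big\}.$$
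Splitting the sum at $w=\sqrt p$ bounds the expectation of the right side by $8/\sqrt p$.

The Fourier series of the absolute value on $[-1,1]$ reads $|y|=\frac12-\frac12\mathbb E_w\cos(\pi wy)$. Since $|\Gamma_c\rho_c|=\rho_c$, the value $\langle F_c\rangle$ is within $2/\sqrt p$ of
$$\tfrac12\operatorname{Tr}\rho_c^2-\tfrac12\operatorname{Tr}(\Gamma_c\rho_c^2)=\operatorname{Tr}(\Pi_c\rho_c^2).$$
For unequal epochs, apply Lemma 1 with one party and $E$ samples. This gives
$$\sum_c\langle F_c\rangle\ge f-\frac{2r}{\sqrt{E-1}}-rE^2x .\tag{S8}$$

*Original test.* By Lemma 1, replacing $\rho_1,\ldots,\rho_k$ by $k$ copies of $\rho=\rho_1$ changes $\langle\overline M\rangle$ by at most $k^{r+1}x$.

Enlarge each local space by an even copy of its odd subspace, and obtain $\rho'$ by moving the odd part of $\rho$ into that copy. The state $\rho'$ is separable and is supported on even spaces of dimensions $d_c$. The graded expectation of $\overline M$ in $\rho'^{\otimes k}$ is therefore an ordinary acceptance probability, and is at most $s$.

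The marginals $\rho_S$ and $\rho'_S$ agree on the original all-even sector. For $c\in S$, separability gives $\rho_S\le\rho_c\otimes1$. Every sector of $\rho_S$ in which party $c$ is odd thus has norm at most $\|\Pi_c\rho_c\|_\infty\le\sqrt f$. Hence $\|\rho_S-\rho'_S\|_\infty\le\sqrt f$. A second use of Lemma 1 yields
$$\langle\overline M\rangle\le s+k^{r+1}\big(x+\sqrt f\big).\tag{S9}$$

*Soundness.* Put $b=k^{r+1}+\alpha rE^2$. Equations (S7)–(S9) give
$$W\langle H\rangle\le s+\big(k^{r+1}\sqrt f-\alpha f\big)+\frac{2r\alpha}{\sqrt{E-1}}+\big(bx-\alpha'x^3\big).$$
For $y\ge0$ we have $y\le\eta+y^2/\eta$ and $y\le\eta+y^3/\eta^2$. By the choice of $\alpha$, $E$ and $\alpha'$, each of the last three terms is at most $\eta$. Therefore
$$v(H)\le\frac{s+3\eta}W .$$

Apply Theorem 2(b) with accuracy $\eta/W$, the smallest permitted $\ell$, and $L=\lfloor N/N_0\rfloor$ blocks. Leftover rounds are discarded. A separable stream reaches the threshold $(s+5\eta)/W$ with probability at most $\exp[-L(\eta/2KW)^{C'_r}]$.

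*Completeness.* For an ordinary input $\rho^{\otimes N}$, we have $\langle D\rangle=0$ and $|\langle F_c\rangle|\le2/\sqrt{E-1}$. Neither calculation used separability. If $a(\rho)\ge s+8\eta$, the block scores are independent with mean at least $(s+7\eta)/W$. Hoeffding's inequality bounds the rejection probability by $\exp(-2L\eta^2/W^2)$.

*Resources.* The quantities $K$, $W$ and $N_0$ are polynomial in $2k/\varepsilon$ and do not depend on the dimensions. Both error probabilities are thus at most $e^{-L/P_0}$ for a polynomially bounded integer $P_0$. Choose $C_r$ so that $P\ge N_0P_0$. Then $L/P_0\ge\lfloor N/P\rfloor$.

Each block runs a single measurement in arrival order. It retains at most $Q$ qubits for the original test, or $n+1$ for a check. No quantum memory passes between blocks. ∎

## References

1. Ekert, A. K. et al. Direct estimations of linear and nonlinear functionals of a quantum state. *Phys. Rev. Lett.* **88**, 217901 (2002).
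2. Carteret, H. A. Noiseless quantum circuits for the Peres separability criterion. *Phys. Rev. Lett.* **94**, 040502 (2005).
3. Elben, A. et al. Mixed-state entanglement from local randomized measurements. *Phys. Rev. Lett.* **125**, 200501 (2020).
4. Yu, X.-D., Imai, S. & Gühne, O. Optimal entanglement certification from moments of the partial transpose. *Phys. Rev. Lett.* **127**, 060504 (2021).
5. Huang, J., Wang, X., Yuan, X. & Zhang, Y. Streaming the partial-transpose moment hierarchy with order-independent quantum memory. arXiv:2606.14204 (2026).
6. van Enk, S. J. Direct measurements of entanglement and permutation symmetry. *Phys. Rev. Lett.* **102**, 190503 (2009).
7. Christandl, M., König, R., Mitchison, G. & Renner, R. One-and-a-half quantum de Finetti theorems. *Commun. Math. Phys.* **273**, 473 (2007).
8. Dirkse, B., Pompili, M., Hanson, R., Walter, M. & Wehner, S. Witnessing entanglement in experiments with correlated noise. arXiv:2002.12400 (2020).
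9. Zambrano, L. Classical shadows for non-iid quantum sources. arXiv:2603.05137 (2026).
10. Brandão, F. G. S. L. & Harrow, A. W. Quantum de Finetti theorems under local measurements with applications. *Commun. Math. Phys.* **353**, 469 (2017).
11. Fawzi, O., Kueng, R., Markham, D. & Oufkir, A. Learning properties of quantum states without the IID assumption. *Nat. Commun.* **15**, 9677 (2024).
12. Jeronimo, F. G., Wu, P. & Xu, H. Optimal quantum de Finetti theorems via argmax rounding. arXiv:2608.02590 (2026).
13. Thoma, E. Die unzerlegbaren, positiv-definiten Klassenfunktionen der abzählbar unendlichen, symmetrischen Gruppe. *Math. Z.* **85**, 40 (1964).
14. Vershik, A. M. & Kerov, S. V. Asymptotic theory of characters of the symmetric group. *Funct. Anal. Appl.* **15**, 246 (1981).
15. Berele, A. & Regev, A. Hook Young diagrams with applications to combinatorics and to representations of Lie superalgebras. *Adv. Math.* **64**, 118 (1987).
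16. Neretin, Y. A. Infinite tri-symmetric group, multiplication of double cosets, and checker topological field theories. arXiv:0909.4739 (2009).
17. Lloyd, S., Mohseni, M. & Rebentrost, P. Quantum principal component analysis. *Nat. Phys.* **10**, 631 (2014).
18. Tarabunga, P. S. & Haug, T. Quantifying mixed-state entanglement via partial transpose and realignment moments. arXiv:2507.13840 (2025).
19. Fulton, W. *Young Tableaux* (Cambridge University Press, 1997).
20. Okounkov, A. & Vershik, A. A new approach to representation theory of symmetric groups. *Selecta Math.* **2**, 581 (1996).
21. Krumnow, C., Zimborás, Z. & Eisert, J. A fermionic de Finetti theorem. *J. Math. Phys.* **58**, 122204 (2017).
22. Huang, H.-Y., Kueng, R. & Preskill, J. Predicting many properties of a quantum system from very few measurements. *Nat. Phys.* **16**, 1050 (2020).
23. Piani, M. Relative entropy of entanglement and restricted measurements. *Phys. Rev. Lett.* **103**, 160504 (2009).
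24. Harrow, A. W. & Montanaro, A. Testing product states, quantum Merlin–Arthur games and tensor optimization. *J. ACM* **60**, 3 (2013).
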